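# Independent Symmetric Mechanisms on Large Alphabets Break Markov Equivalence, Except Near the BDeu Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

For discrete variables, all DAGs in a Markov equivalence class fit the observational distribution equally well, so causal effects are usually bounded over the class. We study how much of this ambiguity remains when mechanisms are generated independently and variables take many values. Fix a DAG without hidden confounders whose variables take $k$ values each. Suppose the rows of its probability tables are independent, identically distributed within each table, symmetric in the labels, and subject to moment conditions. Their laws are otherwise unknown. We give a rule that reads the CPDAG and a single observational distribution. As $k\to\infty$, it orients each edge correctly with probability tending to one, unless the row laws at the two endpoints approach those of the BDeu prior along a subsequence. This exception cannot be removed. Outside it, the rule recovers the DAG and every interventional distribution. When rows are normalized i.i.d. weights whose law is fixed and has all moments, counting coincidences between samples suffices. For two variables, the sample threshold is then of order $\sqrt k$.

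## 1 Introduction

Predicting the effect of an intervention requires a causal graph, and conditional independences reveal that graph only up to a Markov equivalence class (MEC). For discrete variables nothing else seems to help, since every DAG in the class reproduces the distribution exactly. Ejaz et al. [8] therefore compute the smallest and largest effect over the class, using neural models aimed at high-dimensional data. They compare these bounds with the posterior intervals of prior-fitted networks, one of which returns almost no uncertainty.

The two approaches answer different questions. A bound ranges over all mechanisms, whereas a posterior treats mechanisms as random draws from a known prior. We ask a question between the two. *If the mechanisms are drawn independently, from laws we do not know, how much of the equivalence class survives in high dimension?*

Consider $X\to Y$, where both variables take $k$ values. Draw $P(X)$ and each row $P(Y\mid x)$ uniformly from the simplex, and then draw two records. If their causes differ, their effects come from unrelated rows and agree with probability about $1/k$. If their effects differ, their causes still agree with probability about $2/k$. Coincidences thus reveal the direction. One can hide this signal by drawing $P(X)$ suitably close to uniform. A second signal then remains: the mass of each column of the joint table is correlated with its shape, unless the entries have a gamma law.

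We show that, in the model of Def. 2, the only way to hide the direction is to imitate the BDeu prior [12]. That prior plays the role that the Gaussian law plays for linear models [19]. We make three contributions.

1. For any fixed DAG without hidden confounders, we give a rule that does not depend on the row laws and orients every edge that is separated from BDeu (Thm. 1). No condition on the limiting scales and laws of the entries can do better (Thm. 2).
2. We give a finite-sample orientation test that counts coincidences. It needs only the effect's mechanism to be random and allows hidden variables. It requires the two endpoints to have different collision rates (Thm. 3).
3. Under the conditions of Thm. 1, if covered edges are separated from BDeu, the true effect is recovered and Bayesian posteriors collapse onto it. This happens even when the bounds over the class stay wide (Cor. 3).

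Appendix B contains the proofs.

## 2 Background and Problem Statement

### 2.1 Related work

**Characterizations of the Dirichlet prior.** Geiger and Heckerman [9] proved that a positive density on joint tables with independent parameters in both directions must be Dirichlet. Their result is related to Lukacs' characterization of the gamma law [15]. It needs no symmetry, but it shows only that the two directions give *different* laws of $P$. It does not show that one draw of $P$ can tell them apart. Thm. 1 gives that stronger conclusion for large alphabets and symmetric rows, for general DAGs, and without knowledge of the prior.

**Independent mechanisms.** The closest work is by Chalupka et al. [3]. They classify pairs of discrete variables under independent flat priors and observe that the error falls as the alphabets grow. Liu and Chan [14] choose a direction by measuring dependence between the marginal and the rows of the conditional. Our statistic $\rho_m$ uses their idea. Randomizing a mechanism by a symmetry group comes from the trace method and its extensions [13, 2]. Other routes to orienting discrete edges use low-entropy noise [5] or many environments [11]. Collision counting comes from distribution testing [10].

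**Bayesian and amortized inference.** Dhir et al. [6] show that priors can favor one of two equivalent graphs, with an error governed by the overlap of the induced laws. In bivariate linear Gaussian models the posterior odds converge to a constant [16]. For discrete models, an ideal prior-fitted network converges to the prior conditioned on $P$ [1]. We give conditions under which this conditional prior concentrates on one graph.

### 2.2 Preliminaries

**Notation.** The variables $V_1,\dots,V_n$ take values in $[k]=\{1,\dots,k\}$. The number $n$ and the true DAG $\mathcal G$ are fixed, and limits are taken as $k\to\infty$. We write $P$ for the observational distribution. The symbols $\Pr$ and $\mathbb E$ refer to the random choice of mechanisms and of any samples.

**Markovian models.** Node $j$ has a probability vector $\theta_j(\cdot\mid a)$, called a *row*, for each value $a$ of its parents $\mathbf{Pa}_j$. Then $P(\mathbf v)=\prod_j\theta_j(v_j\mid \mathbf{pa}_j)$. An intervention deletes the factors of its targets. So a positive $P$, together with $\mathcal G$, determines every interventional distribution.

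**Markov equivalence.** Two DAGs are equivalent exactly when they have the same adjacencies and unshielded colliders [20]. We identify the CPDAG $\mathcal E$ of $\mathcal G$ with its class. An edge $X\to Y$ is *covered* if $\mathbf{Pa}_Y=\mathbf{Pa}_X\cup\{X\}$. Reversing a covered edge stays within $\mathcal E$. Conversely, every $\mathcal H\in\mathcal E$ other than $\mathcal G$ reverses some edge that is covered in $\mathcal G$ [4].

**The BDeu prior.** Let $\mathrm{Dir}(\alpha)$ be the Dirichlet law with all parameters equal to $\alpha$. BDeu draws the rows of node $j$ from $\mathrm{Dir}(\alpha_j)$ with $\alpha_j\propto k^{-|\mathbf{Pa}_j|-1}$. On a covered edge $X\to Y$, this gives $\alpha_X=k\alpha_Y$.

**Definition 1** (Recovery). *A* rule *maps $(P,\mathcal E)$ to a DAG in $\mathcal E$. It* recovers *an edge of $\mathcal G$ if it orients that edge correctly with probability tending to one. It recovers $\mathcal G$ if it recovers every edge.*

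As in [8], $\mathcal E$ is an input. If the rows have densities, then $P$ is almost surely faithful [17], and $\mathcal E$ is itself a function of $P$.

## 3 Identification Within an Equivalence Class

### 3.1 Independent Symmetric Mechanisms

**Definition 2** (Independent symmetric mechanisms). *For each $k$, all rows are independent and have positive entries. The rows of node $j$ share one law, which may depend on $k$ and is invariant under permutations of $[k]$. Write*
$$k\,\theta_j(y\mid a)=1+\sigma_j\,\xi_j(y\mid a),\qquad \mu_{j,m}=\mathbb E\,\xi_j(y\mid a)^m,$$
*where $\sigma_j>0$ is chosen so that $\mu_{j,2}=1$. We require, for each node and each $m$:*

- *$\sigma_j$ and $\mathbb E|\xi_j(y\mid a)|^m$ are bounded in $k$;*
- *$k^{-1}\sum_y\xi_j(y\mid a)^m-\mu_{j,m}\to0$ in probability.*

The usual ways of generating random tables satisfy this definition.

**Proposition 1.** *[Normalized weights] Let each row be $(W_1,\dots,W_k)/\sum_yW_y$, where the $W_y>0$ are i.i.d. with mean one and standard deviation $\tau>0$. Suppose $\tau$ and each moment of $|W-1|/\tau$ are bounded in $k$. Then Def. 2 holds, $\sigma/\tau\to1$, and each moment of $\xi$ differs from that of $(W-1)/\tau$ by $o(1)$.*

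Examples are $\mathrm{Dir}(\alpha)$ with $\alpha$ bounded below, and the softmax of i.i.d. Gaussian logits of fixed variance.

To describe the exception, let $\kappa(x,x')=(k\mathbf 1[x=x']-1)/(k-1)$. For two independent records from $P$, define the *collision rates*
$$\lambda_X=E_P\,\kappa(X,X'),\qquad \lambda_{XY}=E_P\big[\kappa(X,X')\,\kappa(Y,Y')\big].$$
Put $\bar\lambda_X=\mathbb E\lambda_X$. A Dirichlet marginal of total mass $A$ has $\bar\lambda=1/(A+1)$, so $\bar\lambda$ measures an equivalent sample size. On a covered edge $X\to Y$ (Lem. 2),
$$\frac{\bar\lambda_Y}{\bar\lambda_X}=\frac{\sigma_Y^2(1+\sigma_X^2)}{k\,\sigma_X^2}.\tag{1}$$

Next, define the *gamma defects*
$$D_{j,m}=\mu_{j,m+1}-m(\mu_{j,m-1}+\sigma_j\mu_{j,m}),\qquad m\ge2 .$$
The standardized gamma law of shape $\sigma^{-2}$ satisfies $\mathbb E[\xi f(\xi)]=\mathbb E[(1+\sigma\xi)f'(\xi)]$ for polynomials $f$ [7]. Its defects therefore vanish, and this recursion determines its moments. At $\sigma=0$ it is the recursion of the standard normal law.

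**Definition 3** (Asymptotically BDeu edge). *An edge $X\to Y$ is* asymptotically BDeu *along a sequence of alphabet sizes if $\bar\lambda_X/\bar\lambda_Y\to1$ and $D_{X,m},D_{Y,m}\to0$ for every $m\ge2$. It is* separated from BDeu *if this holds along no subsequence.*

### 3.2 Recovering the Graph

Let $T(x,y)$ be a positive $k\times k$ probability table. We call $x$ its *tail* and $y$ its *head*. Let $t$ be a probability vector on $[k]$, and put $M_m(t)=k^{-1}\sum_y(kt(y)-1)^m$. We use three statistics:

- $\Delta(T)=|\lambda_{XY}-\lambda_Y|/\max(\lambda_X,\lambda_Y)$, computed under $T$;
- $\rho_m(T)$, the correlation between $T(x)$ and $M_m(T(\cdot\mid x))$ for $x$ uniform on $[k]$;
- $g_m(t)=M_m(t)/M_2(t)^{m/2}-\mathbb EZ^m$, where $Z$ is standard normal.

Undefined ratios are set to zero. In the true direction, each statistic is small for its own reason. Different rows are nearly orthogonal, the shape of a row is unrelated to its mass, and an average of many rows looks Gaussian.

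**Definition 4** (Score). *Draw $\mathbf V^*\sim P$. Given $\mathcal H\in\mathcal E$, consider each node $l$ and each set $A\subseteq\mathbf{Pa}_l^{\mathcal H}$. For $j\in A$, let $T$ be the table with tail $V_j$ and head $V_l$, conditional on the other variables of $A$ taking their values in $\mathbf V^*$. The statistics of $\mathcal H$ are:*

- *(S1) $\Delta(T)$, for each $j\in A$;*
- *(S2) $\rho_m(T)$, for each $j\in A$ and $m\ge2$, when $A=\mathbf{Pa}_l^{\mathcal H}$;*
- *(S3) $g_m(P(V_l\mid \mathbf V^*_A))$, for each $m\ge3$, when $A\ne\mathbf{Pa}_l^{\mathcal H}$.*

*Sum $\min(1,|s|)$ over these statistics $s$, giving weight $2^{-m}$ to those indexed by $m$. The* score *of $\mathcal H$ is the average of this sum over $\mathbf V^*$. The rule $\widehat{\mathcal G}$ returns a DAG of least score, with ties broken in a fixed way.*

The rule has no tuning parameters and does not use the row laws.

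**Theorem 1.** *[Identification beyond Markov equivalence] Let a Markovian model on $\mathcal G$ have independent symmetric mechanisms (Def. 2). Then $\widehat{\mathcal G}$ recovers every edge that is separated from BDeu. If every covered edge of $\mathcal G$ is separated from BDeu, then $\widehat{\mathcal G}$ recovers $\mathcal G$.*

The next result shows that the exception is real.

**Theorem 2.** *[Necessity of the exception] Assume Def. 2, and let $X\to Y$ be covered.*

1. *Suppose the rows of $X$ are $\mathrm{Dir}(k\alpha)$ and those of $Y$ are $\mathrm{Dir}(\alpha)$. Reversing the edge and exchanging these two row laws leaves the law of $P$ unchanged. So every rule errs with probability at least $1/2$ in one of the two models.*
2. *If the edge is asymptotically BDeu, its two row laws can be replaced by a pair as in (1). The replacement changes $\sigma_X,\sigma_Y$ by factors $1+o(1)$, and each $\mu_{X,m},\mu_{Y,m}$ by $o(1)$.*
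3. *Let $n=2$ and $\delta\ge0$, with row laws $\mathrm{Dir}((1+\delta)k\alpha)$ for $X$ and $\mathrm{Dir}(\alpha)$ for $Y$. The laws of $P$ in this model and in its mirror image are within total variation distance $\delta\sqrt k$.*

By part 2, Thm. 1 is the strongest possible statement about recovering $\mathcal G$ in terms of the limiting scales and laws of the entries. By part 3, "asymptotically BDeu" cannot be replaced by "exactly BDeu".

**Corollary 1.** *[Two families]*

1. *If the rows are normalized weights whose laws are nondegenerate, have all moments, and do not depend on $k$, then $\widehat{\mathcal G}$ recovers $\mathcal G$.*
2. *Let the rows of node $j$ be $\mathrm{Dir}(\alpha_j)$, with $\alpha_j=b_jk^{e_j}$ for constants $b_j>0$ and $e_j\ge0$. Then $\widehat{\mathcal G}$ recovers $\mathcal G$ unless $\alpha_X=k\alpha_Y$ on some covered edge. In that case Thm. 2(1) applies.*

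Thm. 1 also handles cases in which collision rates carry no signal. Suppose the rows of $Y$ are softmaxes of Gaussian logits of fixed variance, and the law of $X$ is tuned so that (1) equals one. The edge is still recovered, because a lognormal law is not gamma.

## 4 Orientation from Samples

Thm. 1 reads the population distribution. When the collision rates of the endpoints differ, a much cheaper test is available. Given $N\ge2$ records, estimate $\lambda_X,\lambda_Y,\lambda_{XY}$ by averaging their kernels over all pairs of records. For variables known to be joined by an edge, the *collision test* declares
$$X\to Y\quad\text{if}\quad|\hat\lambda_{XY}-\hat\lambda_Y|<|\hat\lambda_{XY}-\hat\lambda_X|,$$
and $Y\to X$ otherwise. Write $\lambda^*=\max(\lambda_X,\lambda_Y)$. Let $c$ be the larger of $\sum_xP(x)^2$ and $\sum_yP(y)^2$.

**Theorem 3.** *[Collision test] Let $X\to Y$ be an edge of a finite discrete Bayesian network, possibly with hidden variables, where $X$ and $Y$ take $k\ge2$ values. Suppose the rows of $Y$ are independent of one another and of the other mechanisms, and that each is invariant in law under permutations of $[k]$. The other mechanisms are arbitrary. There is an absolute constant $C$ such that, for $0<\delta\le1$ and $s\ge1$,*
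$$\Pr\Big(\text{the test errs},\ \ |\lambda_X-\lambda_Y|\ge\delta\lambda^*,\ \ N\lambda^*\ge s\sqrt c\Big)\le\frac C{\delta^2}\Big(\frac1k+\frac1s\Big).$$

No moment condition is needed here. For instance, $Y$ may have any fixed table whose rows are shuffled independently.

**Corollary 2.** *[Sample size] Assume the setting of Cor. 1(1). Let $d$ be the maximum, over edges of $\mathcal G$, of the smaller in-degree of the two endpoints. If $N/k^{d+1/2}\to\infty$, then the DAG $\mathcal H\in\mathcal E$ minimizing*
$$\sum_{i\to j\,\in\,\mathcal H}\frac{|\hat\lambda_{ij}-\hat\lambda_j|}{\max(\hat\lambda_i,\hat\lambda_j)}$$
*equals $\mathcal G$ with probability tending to one. For two adjacent variables, $N/\sqrt k\to\infty$ thus suffices. If instead $N=o(\sqrt k)$, no procedure distinguishes such a model from its mirror image with non-vanishing advantage.*

So the DAG can be found with fewer records than its largest table has entries.

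## 5 Consequences for Causal Bounds

**Corollary 3.** *[Collapse to the true effect] Assume Def. 2, with every covered edge separated from BDeu. With probability tending to one, the truncated factorization of $P$ along $\widehat{\mathcal G}$ gives every interventional distribution exactly.*

*Now draw the DAG from any prior on $\mathcal E$, and given the DAG, draw mechanisms satisfying these conditions. Then the posterior mass of the true DAG, given $P$, tends to one in probability.*

**The bounds need not shrink.** Take $X\to Y$, where $Y$ has a fixed weight law $W$. The two DAGs assign $kP(y\mid do(x))$ the values $k\theta_Y(y\mid x)$ and $kP(y)$. These converge in law to $W$ and to $1$. The sharp bounds of [8] therefore keep a non-vanishing relative width, although the correct endpoint can be identified.

**Posterior intervals.** In the setting of Cor. 3, a posterior interval shrinks to a point, so it does not estimate the bounds over the class. Within Def. 2, a prior that preserves the ambiguity must imitate BDeu on a covered edge. This also matters for benchmarks: random tables on large alphabets leak the graph, much as variances do in simulated linear models [18].

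**Symmetry is needed only in the fine detail.** Let $V_j=(C_j,F_j)$, where the coarse labels $C_j$ follow *any* positive Bayesian network on $\mathcal G$. Let the fine label $F_j\in[k]$ have rows indexed by $C_j$ and $\mathbf{Pa}_j$, drawn as in Def. 2. Conditional on all coarse labels, the fine labels form a model as in Def. 2 on the same DAG. If its covered edges are separated from BDeu, Thm. 1 recovers $\mathcal G$, and with it all coarse causal effects.

## 6 Conclusions

With independent symmetric mechanisms on large alphabets, one observational distribution determines the causal DAG unless a covered edge imitates BDeu (Thms. 1, 2). When collision rates differ, coincidences between records already orient an edge (Thm. 3).

These results have limits. Label symmetry is a substantive assumption, and the guarantees are over random mechanisms, so they do not contradict the worst-case bounds of [8]. Thm. 1 is a population statement without a rate. It leaves undecided those priors that approach BDeu slowly. We prove that the sample size in Cor. 2 is optimal only for two variables.

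# Appendices

## A Extended Background

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $|\cdot|$ for the Euclidean norm. We use three standard facts.

**Moments of sums.** For independent centered $Z_i$ and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_iZ_i\|_q\le C_q(\sum_i\|Z_i\|_q^2)^{1/2}$.

**Random permutations.** If $e,e'\in\mathbb R^k$ each sum to zero and $\omega$ is a uniform permutation, then
$$\mathbb E\langle\omega e,e'\rangle=0,\qquad\mathbb E\langle\omega e,e'\rangle^2=\frac{|e|^2|e'|^2}{k-1}.\tag{2}$$

**Pair averages.** Let $K$ be a symmetric kernel and $f(v)=E\,K(v,V')$. The average of $K$ over all pairs among $N$ independent records has variance at most $4Ef^2/N+2EK^2/(N(N-1))$.

The *upstream* of node $j$ means the mechanisms of its non-descendants other than $j$, together with $\mathbf V^*_{\mathbf{Pa}_j}$. It is independent of the rows of $j$.

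## B Further Results and Proofs

### B.1 Random Tables

*Proof of Prop. 1.* Put $\eta_y=(W_y-1)/\tau$, and let bars denote averages over $y$. Then
$$(k\theta_y-1)/\tau=(\eta_y-\bar\eta)/\bar W .$$
For every $p$, the event $\bar W<1/2$ has probability at most $C_p(\tau/\sqrt k)^p$. On it, $|k\theta_y-1|\le k$, so it contributes $o(1)$ to each moment of $(k\theta_y-1)/\tau$. Off this event, the difference from $\eta_y$ is at most $2|\bar\eta|(1+\tau|\eta_y|)$.

Hence $\|(k\theta_y-1)/\tau-\eta_y\|_q\to0$ for every $q$. The claims follow, using the law of large numbers for the $\eta_y^m$. □

**Lemma 1** (Collision identity). *Let $\theta_a$ be finitely many independent probability vectors on $[k]$, each invariant in law under permutations. Fix weights $\pi_a\ge0$, not all zero, and symmetric coefficients with $|\kappa_{aa'}|\le1$ and $\kappa_{aa}=1$. Put*
$$\Gamma_{aa'}=\frac{k\langle\theta_a,\theta_{a'}\rangle-1}{k-1},\qquad L=\sum_{a,a'}\pi_a\pi_{a'}\kappa_{aa'}\Gamma_{aa'},\qquad\Lambda=\sum_a\pi_a^2\Gamma_{aa}.$$
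*Given the unordered entries of each vector, $L$ has mean $\Lambda$ and variance at most $2\Lambda^2/(k-1)$.*

*If the $\theta_a$ are rows of node $j$ in Def. 2, then $\mathbb EL=\sigma_j^2\sum_a\pi_a^2/(k-1)$ and $\mathbb E|L-\mathbb EL|=o(\mathbb EL)$, uniformly in $\pi$ and $\kappa$.*

*Proof.* Let $e_a=\theta_a-1/k$, so that $\Gamma_{aa'}=k\langle e_a,e_{a'}\rangle/(k-1)$. Given the unordered entries, the vectors are independently and uniformly shuffled. By (2), for $a\ne a'$ the variable $\Gamma_{aa'}$ has mean zero and variance $\Gamma_{aa}\Gamma_{a'a'}/(k-1)$. Terms from different unordered pairs are uncorrelated, since some index occurs in only one pair. This proves the first claim.

Under Def. 2, $\Gamma_{aa}=\frac{\sigma_j^2}{k-1}\cdot k^{-1}\sum_y\xi_j(y\mid a)^2$. The last average has mean one, and it tends to one in $L^1$ by the moment bounds. Thus $\mathbb E|\Lambda-\mathbb E\Lambda|=o(\mathbb E\Lambda)$. Finally, $\mathbb E|L-\Lambda|\le\sqrt{2/(k-1)}\,\mathbb E\Lambda$. □

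We apply the lemma as follows. Let $X$ be a parent of $Y$. Let $\pi$ be the law of $\mathbf{Pa}_Y$ under $P$, possibly conditional on some other parents. Then $\lambda_Y=L$ for $\kappa_{aa'}\equiv1$, and $\lambda_{XY}=L$ for $\kappa_{aa'}=\kappa(a_X,a'_X)$. Conditioning on the upstream of $Y$ gives, under Def. 2,
$$\lambda_Y,\ \lambda_{XY}=(1+o_P(1))\,\frac{\sigma_Y^2}{k-1}\sum_a\pi_a^2.\tag{3}$$

**Lemma 2** (Marginals). *Assume Def. 2, and put $p_S(v_S)=k^{|S|}P(v_S)$. Every moment of $p_S(v_S)$ is bounded in $k$. Moreover, $\lambda_j/\bar\lambda_j\to1$ in probability, $\bar\lambda_j$ is of order $\sigma_j^2k^{-|\mathbf{Pa}_j|-1}$, and (1) holds on covered edges.*

*Proof.* The value $k^nP(\mathbf v)$ is a product of $n$ independent factors with bounded moments. Since $p_S$ is an average of such values, its moments are bounded too.

Let $c_S=\sum_{v_S}P(v_S)^2$. Then $\mathbb Ec_S$ is of order $k^{-|S|}$. We show that $\mathbb E|c_S-\mathbb Ec_S|=o(\mathbb Ec_S)$, by induction on the last element $l$ of $S$ in a topological order. The empty set is the base case.

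Put $R=S\setminus\{l\}$. For each value $r$ of $R$, apply Lem. 1 with $\pi_a=P(r,\mathbf{Pa}_l=a)$ and $\kappa\equiv1$. Here $\sum_yP(r,y)^2=(P(r)^2+(k-1)L)/k$. Summing over $r$ gives
$$c_S=\big(c_R+\sigma_l^2\,c_{R\cup\mathbf{Pa}_l}\big)/k+\text{error}.\tag{4}$$
Given the earlier mechanisms, the error has mean zero and $L^1$ norm $o(\sigma_l^2c_{R\cup\mathbf{Pa}_l}/k)$. Both sets on the right of (4) precede $l$, which completes the induction.

By Lem. 1, $\bar\lambda_j=\sigma_j^2\,\mathbb Ec_{\mathbf{Pa}_j}/(k-1)$, and (3) now gives the concentration of $\lambda_j$. On a covered edge, (4) gives $\mathbb Ec_{\mathbf{Pa}_Y}=(1+\sigma_X^2)\,\mathbb Ec_{\mathbf{Pa}_X}/k$, which proves (1). □

### B.2 Identification

**Lemma 3** (The true DAG passes). *Under Def. 2, the score of $\mathcal G$ tends to zero in probability.*

*Proof.* The weights are summable and the terms are bounded. So it suffices to show that each statistic tends to zero in probability, jointly over $P$ and $\mathbf V^*$. We condition on the upstream of $l$.

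For (S1), this is (3).

For (S2), the masses $T(x)$ are fixed, while the values $M_m(T(\cdot\mid x))$ are i.i.d. By (2), $\mathbb E\rho_m^2\le1/(k-1)$.

For (S3), write $a=\mathbf V_A^*$. Let $b$ range over the values of the $h\ge1$ parents outside $A$, and put $\omega_b=P(b\mid a)$. Then $kP(y\mid a)-1$ is a positive multiple of
$$\zeta_y=\sum_b\frac{\omega_b}{|\omega|}\,\xi_l(y\mid a,b).$$
We first show that these coefficients are small. By Lem. 2 and a union bound, all entries of $p_{\mathbf{Pa}_l}$ are at most $k^{1/8}$ with probability tending to one. Since $a$ is drawn from $P$, we have $p_A(a)\ge k^{-1/8}$ with probability at least $1-k^{-1/8}$. Also $|\omega|\ge k^{-h/2}$. Together these give
$$\max_b\omega_b/|\omega|\le k^{1/4-h/2}\le k^{-1/4}.$$

The pair $(\zeta_1,\zeta_2)$ is a sum of independent centered vectors. Its coordinates have variance one and covariance $-1/(k-1)$. By Lyapunov's theorem, it converges to a standard bivariate normal, uniformly over such coefficients. All its moments are bounded, so they converge as well. The $\zeta_y$ are exchangeable, so $k^{-1}\sum_y\zeta_y^m$ has mean tending to $\mathbb EZ^m$ and variance tending to zero. Hence $g_m\to0$ in probability. □

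The next lemma describes a table read against its causal direction.

**Lemma 4** (Reversed tables). *Let $T(x,y)=u_xw_{xy}/k^2$. Here the vectors $w_{x\cdot}=1+\sigma\xi_{x\cdot}$ are $k$ times independent rows of one node in Def. 2. The vector $u$ is fixed and positive, with $\sum_xu_x=k$ and $\sum_x(u_x-1)^2\le3\sigma^2$. Put $S_y=\sigma^{-m}M_m(T(\cdot\mid y))$, and let $T^\top$ be the table with tail $y$ and head $x$. For each $m\ge2$, uniformly in $u$:*

1. *$\max_y|S_y-\mu_m|\to0$ in probability;*
2. *$|D_m|\le O_P(1)\,|\rho_m(T^\top)|+o_P(1)$.*

*Proof.* Write $u_x=1+\sigma\varepsilon_x$, so that $\sum_x\varepsilon_x=0$ and $\sum_x\varepsilon_x^2\le3$. Define
$$\eta_{xy}=\frac{u_xw_{xy}-1}\sigma=\xi_{xy}+\varepsilon_xw_{xy},\qquad Q_{i,y}=\frac1k\sum_x\eta_{xy}^i,\qquad\beta_y=Q_{1,y}.$$
Then $kT(y)=1+\sigma\beta_y$ and $\sum_y\beta_y=0$. Moreover,
$$S_y=\frac1k\sum_x\Big(\frac{\eta_{xy}-\beta_y}{1+\sigma\beta_y}\Big)^m=(1+\sigma\beta_y)^{-m}\sum_{i=0}^m\binom mi(-\beta_y)^iQ_{m-i,y}.\tag{5}$$

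*Step 1: remove $u$.* We have $\eta_{xy}^i-\xi_{xy}^i=i\varepsilon_x\xi_{xy}^{i-1}w_{xy}+\varepsilon_x^2R_{xy}$, where $R_{xy}$ has bounded moments. Sum over $x$. The first term has total mean zero, because $\sum_x\varepsilon_x=0$. Both sums therefore have bounded $L^q$ norm for every $q$. Hence
$$Q_{i,y}-\mu_i=k^{-1/2}Z_{i,y}+O_{L^q}(1/k),\qquad Z_{i,y}=k^{-1/2}\sum_x(\xi_{xy}^i-\mu_i),$$
and each $Z_{i,y}$ has bounded moments. A union bound with $q>2$ gives $\max_y|Q_{i,y}-\mu_i|\to0$ in probability. With (5), this proves part 1.

*Step 2: linearize.* When all these deviations are small, Taylor's theorem applies to (5) with uniform constants. It gives
$$\sqrt k\,\beta_y=Z_{1,y}+r_y,\qquad\sqrt k\,(S_y-\mu_m)=Z_{m,y}-m(\mu_{m-1}+\sigma\mu_m)Z_{1,y}+r'_y.$$
The Taylor remainder is at most a constant times $\sqrt k\sum_{i\le m}(Q_{i,y}-\mu_i)^2$, which has mean square $O(1/k)$. So $k^{-1}\sum_y(r_y^2+r_y'^2)\to0$ in probability. In particular, the empirical variances over $y$ of $\sqrt k\beta_y$ and $\sqrt kS_y$ are $O_P(1)$.

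*Step 3: compute the covariance.* Let $f_x=(\xi_{xy}^i-\mu_i)_y$. Then
$$\frac1k\sum_yZ_{1,y}Z_{i,y}=\frac1{k^2}\sum_{x,x'}\langle\xi_{x\cdot},f_{x'}\rangle.$$
The diagonal part is an average of $k$ i.i.d. variables with mean $\mu_{i+1}$ and bounded variance. Each off-diagonal term has mean zero given either of its rows, and has variance $O(k)$ by (2). So the off-diagonal part has variance $O(k^2\cdot k/k^4)=O(1/k)$. The whole expression is therefore $\mu_{i+1}+o_P(1)$.

Apply this with $i=m$ and $i=1$, and recall that $\sum_y\beta_y=0$. The empirical covariance of $\sqrt k\beta_y$ and $\sqrt kS_y$ is then $D_m+o_P(1)$. It also equals $\rho_m(T^\top)$ times the two empirical standard deviations, which are $O_P(1)$. This proves part 2. □

**Lemma 5** (Families). *Let $\mathcal H\in\mathcal E$. Let $l$ be the last element of $F=\mathbf{Pa}_j^{\mathcal G}\cup\{j\}$ in a topological order of $\mathcal H$. Then $F\setminus\{l\}\subseteq\mathbf{Pa}_l^{\mathcal H}$.*

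*Proof.* It suffices to show that every other $i\in F$ is adjacent to $l$. This is clear if $l=j$ or $i=j$. Otherwise $i\to j\leftarrow l$ in $\mathcal G$, while $j\to l$ in $\mathcal H$. This collider is absent from $\mathcal H$, so it must be shielded. □

*Proof of Thm. 1.* Suppose the edge $X\to Y$ is not recovered. Since $\mathcal E$ is finite, some $\mathcal H$ containing $Y\to X$ is returned with probability at least $b>0$ along a subsequence. We show that the edge is asymptotically BDeu along it.

Let $\Pr'$ be the law conditioned on $\widehat{\mathcal G}=\mathcal H$. Since $\Pr'\le\Pr/b$, every $o_P$ and $O_P$ statement above also holds under $\Pr'$. Under $\Pr'$, the score of $\mathcal H$ is at most that of $\mathcal G$, and $\mathbf V^*$ is still drawn from $P$. By Lem. 3, every statistic of $\mathcal H$ tends to zero in $\Pr'$-probability. All limits in probability below are under $\Pr'$.

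*Collision rates.* Statistic (S1), with head $X$ and $A=\{Y\}$, gives $|\lambda_{XY}-\lambda_X|=o_P(\lambda^*)$. By (3), $\lambda_{XY}/\lambda_Y\to1$. Hence $\lambda_X/\lambda_Y\to1$, and Lem. 2 gives $\bar\lambda_X/\bar\lambda_Y\to1$.

*Gamma defects.* Let $j\in\{X,Y\}$, so that $j$ has different parents in $\mathcal G$ and $\mathcal H$. We first note that it suffices to show that all moments of $\xi_j$ tend to those of $Z$. In that case $\xi_j$ converges in law to $Z$, and $\xi_j>-1/\sigma_j$ forces $\sigma_j\to0$. Then $D_{j,m}\to0$ by the normal moment recursion.

Take $F$ and $l$ from Lem. 5, and put $A=F\setminus\{l\}\subseteq\mathbf{Pa}_l^{\mathcal H}$.

**Case $l=j$.** Then $A=\mathbf{Pa}_j^{\mathcal G}$ is a proper subset of $\mathbf{Pa}_j^{\mathcal H}$. Statistic (S3) of $\mathcal H$ is evaluated on a single row of $\theta_j$, whose index is independent of the rows. By Def. 2, it equals $\mu_{j,m}-\mathbb EZ^m+o_P(1)$. So the moments of $\xi_j$ tend to the normal ones.

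**Case $l\ne j$.** Let $T$ be the table with tail $V_l$ and head $V_j$, conditional on the rest of $F$ taking its values in $\mathbf V^*$. Given the upstream of $j$, it has the form $u_xw_{xy}/k^2$, where the $w_{x\cdot}$ are scaled rows of $j$.

Put $v=k^{-1}\sum_x(u_x-1)^2$. The collision rate of the tail is $v/(k-1)$. By (3), the rate of the head and the joint rate both equal
$$(1+o_P(1))\,\frac{\sigma_j^2(1+v)}{k(k-1)}.$$
Since $\Delta(T^\top)$ is a statistic of $\mathcal H$, the tail and head rates have ratio tending to one. Thus $v=(1+o_P(1))\,\sigma_j^2(1+v)/k$. As $\sigma_j$ is bounded, $kv\le3\sigma_j^2$ with probability tending to one.

This last event depends only on the upstream of $j$. So Lem. 4 applies on it under $\Pr$, and its conclusions carry over to $\Pr'$. There are two subcases.

- If $A=\mathbf{Pa}_l^{\mathcal H}$, then $\rho_m(T^\top)$ is a statistic (S2) of $\mathcal H$. Lem. 4(2) gives $D_{j,m}\to0$ directly.
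- Otherwise, $g_m(T(\cdot\mid y))$ at $y=V_j^*$ is a statistic (S3) of $\mathcal H$. By Lem. 4(1), applied with $m$ and with $2$, it equals $\mu_{j,m}-\mathbb EZ^m+o_P(1)$. So the moments of $\xi_j$ tend to the normal ones.

In every case $D_{j,m}\to0$ for all $m$, so the edge is not separated from BDeu. This proves the first claim. The second follows because every other DAG in $\mathcal E$ reverses a covered edge of $\mathcal G$. □

*Proof of Thm. 2.* (1) Fix a value $z$ of $\mathbf{Pa}_X$. Normalize a $k\times k$ array of i.i.d. gamma variables of shape $\alpha$. Its row sums have law $\mathrm{Dir}(k\alpha)$, and are independent of its normalized rows, which are i.i.d. $\mathrm{Dir}(\alpha)$. So $P(x,y\mid z)$ has the law of this array, and that law is invariant under transposition. These tables are independent across $z$ and independent of the other mechanisms. The distribution $P$ depends on $\theta_X,\theta_Y$ only through them.

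(2) Take $\alpha=\sigma_Y^{-2}$, which is bounded below. By (1) and the boundedness of $\sigma_Y$, we have $\sigma_X^2\sim\sigma_Y^2/k$. By Prop. 1, the Dirichlet rows have asymptotically these same scales, and their defects tend to zero. The recursion then matches the moments, by induction on $m$.

(3) The laws $\mathrm{Dir}(a)$ on $[k]$ form an exponential family in $a$. Its Fisher information is $k\psi'(a)-k^2\psi'(ka)$, where $\psi'$ is the trigamma function. This is at most $k/a^2$, since $1/a\le\psi'(a)\le1/a+1/a^2$. So the Kullback–Leibler divergence between the parameters $a$ and $(1+\delta)a$ is at most $k\delta^2/2$. By Pinsker's inequality, the model is within $\delta\sqrt k/2$ of the symmetric law in (1). The same holds for its mirror image. □

*Proof of Cor. 1.* In part 1, the $\sigma_j$ converge to positive constants, so (1) tends to zero on every covered edge. In part 2, $\sigma_j^2=(k-1)/(k\alpha_j+1)$, so (1) equals $(\alpha_X+1)/(k\alpha_Y+1)$. This has a limit in $[0,\infty]$, which is one exactly when $\alpha_X=k\alpha_Y$. Apply Thm. 1. □

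### B.3 Samples and Posteriors

*Proof of Thm. 3.* Condition on the other mechanisms and on the unordered entries of the rows of $Y$. By Lem. 1 and Chebyshev's inequality, both $\lambda_Y$ and $\lambda_{XY}$ lie within $\delta\Lambda/20$ of $\Lambda$, except with probability $O(1/(k\delta^2))$. On that event,
$$|\lambda_{XY}-\lambda_Y|\le\delta\lambda^*/8,\qquad\lambda_{XY}\le2\lambda^*.$$

Now fix $P$, and let $S$ be $\{X\}$, $\{Y\}$ or $\{X,Y\}$. As a matrix, the kernel $K$ of $\lambda_S$ is an orthogonal projection multiplied by $(k/(k-1))^{|S|}\le4$. Hence $f=KP_S$ satisfies $|f|^2\le4\lambda_S$. Every entry of $P_S$ is at most $\sqrt c$, so $E_Pf^2\le4\lambda_S\sqrt c$. Also $E_PK^2\le c+(k-1)^{-2}\le3c$. Therefore
$$\operatorname{Var}(\hat\lambda_S\mid P)\le\frac{16\lambda_S\sqrt c}N+\frac{12c}{N^2}.\tag{6}$$
If $N\lambda^*\ge s\sqrt c$, this is at most $44\lambda^{*2}/s$. So all three estimates are within $\delta\lambda^*/16$ of their targets, except with probability $O(1/(s\delta^2))$.

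If also $|\lambda_X-\lambda_Y|\ge\delta\lambda^*$, then
$$|\hat\lambda_{XY}-\hat\lambda_Y|\le\delta\lambda^*/4,\qquad|\hat\lambda_{XY}-\hat\lambda_X|\ge3\delta\lambda^*/4,$$
and the test is correct. □

*Proof of Cor. 2.* By Lem. 2, on every edge $1/\lambda^*=O_P(k^{d+1})$ and $c=O_P(1/k)$. By (3) and (6), all three estimates have error $o_P(\lambda^*)$. So each term of the criterion for $\mathcal G$ tends to zero, and all denominators are positive with probability tending to one. Any other $\mathcal H$ reverses a covered edge $X\to Y$. On that edge $\lambda_Y/\lambda_X\to0$ by (1), so the corresponding term for $\mathcal H$ tends to one.

For the lower bound, average the law of the sample over the mechanisms. In both the model and its mirror image, this law is invariant under relabeling either variable. Conditional on no repeated $X$-value and no repeated $Y$-value, it is therefore the same uniform law. By Lem. 2, a repeat has probability $O(N^2/k)$. This bounds the total variation distance between the two laws. □

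*Proof of Cor. 3.* The first claim follows from Thm. 1. For the second, let $q$ be the posterior on $\mathcal E$ given $P$. Since $\mathcal E$ is finite, Thm. 1 gives $\mathbb E\,q(\widehat{\mathcal G})=\Pr(\widehat{\mathcal G}=\mathcal G)\to1$. Hence
$$\mathbb E\,q(\mathcal G)=\mathbb E\sum_{\mathcal H\in\mathcal E}q(\mathcal H)^2\ge\big(\mathbb E\,q(\widehat{\mathcal G})\big)^2\to1.\qquad\square$$
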